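# Three-Channel Optimal Tree-Decodable Codes are Almost Never Optimal Prefix Codes for Multiplicatively Independent Alphabet Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Wong, Tahernia and Lai showed that, on three or more channels, an optimal tree-decodable code can fail to be an optimal prefix code. Their sources are designed for this purpose. We show that failure is the rule on any three channels with multiplicatively independent alphabet sizes, such as $(5,3,2)$. For all $m$ outside a set of logarithmic density zero, it occurs on all but an $O(m^{-1/2})$ fraction, by volume, of the sources with $m$ symbols. On these sources the loss lies between two negative powers of $\ln m$, and prefix codes obtain all but a vanishing fraction of what uniquely decodable codes can gain over trees. For any $n\ge3$ independent sizes, assuming the Lang–Waldschmidt conjecture, no large $m$ is exceptional and the typical loss is $(\ln m)^{-(2n-1)+o(1)}$.

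## I. Introduction

On a single channel, every prefix code has a decoding tree, and Huffman's procedure finds the best one. Yao and Yeung [1] introduced codes whose codewords are spread over several channels, and found a three-channel prefix code with no decoding tree. This costs nothing in compression when all alphabets have the same size [1]. With two channels, every prefix code still has a tree [2].

For unequal alphabets, a generalized Huffman procedure gives an optimal tree-decodable code [2]. Yin, Wong, Tahernia and Lai [3] proved that a prefix code can do strictly better when the alphabet sizes are $t$-separable for some $t\ge3$. They build a non-tree-decodable *selvage code* and choose the source on which it has zero redundancy. For the sizes $(5,3,2)$, this source has 23 symbols and the loss is about $0.003$ nats.

That argument relies on equality in the entropy bound, which dictates the descriptive length of every codeword. Equality is possible only on a set of sources of measure zero. On other sources a tree may choose different lengths, so the phenomenon could be confined to small neighborhoods of special examples. How often are decoding trees suboptimal? We know of no earlier result on this question.

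In this work, we show that for three multiplicatively independent alphabet sizes, the fraction of $m$-symbol sources on which trees are suboptimal tends to one, along a set of $m$ of logarithmic density one (Theorem 1). Under a standard conjecture on linear forms in logarithms, the conclusion holds for any $n\ge3$ independent sizes and all large $m$, and we determine the exponent of the loss (Theorem 2).

The proof compares two restrictions. A tree must give up every length that leaves its root channel unused. Our prefix code instead gives up the lengths that barely use two of the channels. We show that the second restriction is much cheaper.

The geometry of our code is the selvage core of [1], [3] with movable cuts. The uniform model of a random source has been used for single-channel codes, for example in [4]. Diophantine approximation was applied to redundancy problems in [5]. Spacing bounds of the type in Lemma 1(iii) are due to Tijdeman [6].

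## II. Preliminaries

Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb Z_n=\{0,\dots,n-1\}$, and let $\|\cdot\|$ be the maximum norm. We write $f\ll g$ for $f=O(g)$. Implied constants, and the meaning of "large", depend only on the alphabet sizes and on the exponent $\kappa$ in (1).

### A. Multichannel Prefix Codes

Fix $n\ge3$ channels with alphabet sizes $Q=(q_i)_{i\in\mathbb Z_n}$, where $q_i\ge2$. Put $\theta_i=\ln q_i$ and $\sigma=\sum_i\theta_i$. Throughout, $Q$ is *multiplicatively independent*: $\theta\cdot u\ne0$ for every nonzero $u\in\mathbb Z^n$. Pairwise coprime sizes have this property.

A *word* consists of one possibly empty string per channel. Its *length tuple* $x\in\mathbb N^n$ lists the lengths of these strings, and its *descriptive length* is $\theta\cdot x$ nats. In a *prefix code*, any two codewords have a channel on which neither string is a prefix of the other.

A *tree-decodable code* is one whose codewords are the leaves of a tree in which each internal node reads the next symbol of a designated channel. If it has at least two codewords, then all of them are nonempty on the channel of the root.

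Tree-decodable codes are prefix codes. Prefix codes are *uniquely decodable*, meaning that channel-wise concatenation of codewords is injective. The descriptive lengths $\ell_j$ of a uniquely decodable code satisfy the Kraft inequality $\sum_je^{-\ell_j}\le1$ [2, Theorem 1].

For a source $P=(p_j)_{j\in\mathbb Z_m}$, let $\ell_{\rm tree}\ge\ell_{\rm pre}\ge\ell_{\rm ud}$ be the least expected descriptive lengths in these three classes. The *loss* is
$$\Delta(P)=\ell_{\rm tree}-\ell_{\rm pre}.$$
In the terminology of [3], $Q$ is *above tree line* on $P$ exactly when $\Delta(P)>0$. A *random source* is a uniformly distributed point of the probability simplex.

### B. Rectangle Packing Graph

We use the rectangle packing graph of [7], scaled so that the container is $[0,1)^n$. A word corresponds to the *block* of points whose $i$-th coordinate, written in base $q_i$, begins with the $i$-th string of the word for every $i$. Its volume is $e^{-\theta\cdot x}$. A code is a prefix code if and only if its blocks are disjoint.

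The *selvage core* has $n$ words. The $i$-th is empty on channel $i$, has the symbol 1 on channel $i+1 \bmod n$, and has the symbol 0 elsewhere. Its blocks are disjoint [3, Theorem 3].

### C. Diophantine Tools

**Baker's Theorem** [8, Theorem 3.1]: There is a constant $\kappa$ such that
$$|\theta\cdot u|\gg\|u\|^{-\kappa}\qquad\text{for all nonzero }u\in\mathbb Z^n.\tag{1}$$
We fix such a $\kappa\ge n-1$ and put $\beta=(n-1)/(\kappa-n+2)$.

**Flatness Theorem** [9]: If a convex body in $\mathbb R^n$ has no integer point in its interior, then for some nonzero $r\in\mathbb Z^n$, the function $y\mapsto r\cdot y$ varies over the body by at most a constant depending on $n$.

We also use Siegel's lemma and Minkowski's second theorem. The Lang–Waldschmidt conjecture [10, Conjecture 2.5] implies that (1) holds for every $\kappa>n-1$. It plays no part in the lemmas or in Theorem 1.

## III. Codeword Lengths Lost by Decoding Trees

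### A. The Price of a Root

Let $\Lambda=\{\theta\cdot x:x\in\mathbb N^n\}$. By independence, each element of $\Lambda$ has exactly one length tuple. A *hole* is an open interval between consecutive elements of $\Lambda$.

*Example 1.* For $Q=(5,3,2)$, the set $\Lambda$ consists of the logarithms of $1,2,3,4,5,6,8,9,10,12,15,\dots$. A tree whose root reads the binary channel can use only the even numbers in this list. No tree can use all of $6$, $10$ and $15$, but the selvage core does.

**Lemma 1.** *Let $(t,t+g)$ be a hole with $t$ large.*

*(i) There is a primitive $r\in\mathbb Z^n$ with positive entries such that $\|r\|\ll1/g$ and $r=\xi\theta+O(1/t)$ for some real $\xi\asymp\|r\|$.*

*(ii) For this $r$, every nonzero $u\in\mathbb Z^n$ with $r\cdot u=0$ satisfies*
$$|\theta\cdot u|\ll\frac{\|u\|}{t\|r\|},\qquad\|u\|^{\kappa+1}\gg t\|r\|.$$

*(iii) $t^{-\kappa}\ll g\ll t^{-\beta}$.*

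If a symbol has ideal length $t$ and receives length $\ell$, we charge it $\varphi(\ell-t)$, where
$$\varphi(\tau)=\tau+e^{-\tau}-1=\tau^2/2+O(\tau^3)\quad(\tau\to0).$$
This is the usual Lagrangian cost for the Kraft constraint. Define
$$D(t)=\min_{x\in\mathbb N^n}\varphi(\theta\cdot x-t),$$
and let $x(t)$ be the minimizer, taking the shorter one in a tie. Since $\varphi$ decreases up to 0 and increases afterwards, $\theta\cdot x(t)$ is either $t$ or an endpoint of the hole containing $t$. Hence, for large $t$,
$$|\theta\cdot x(t)-t|\ll t^{-\beta},\qquad D(t)\ll t^{-2\beta}.\tag{2}$$
For $v\in\mathbb N^n$, restricting the minimum to tuples $x\ge v$ gives $D(t-\theta\cdot v)$. Therefore
$$D(t-\theta\cdot v)\ge D(t),\quad\text{with equality if }x(t)\ge v.\tag{3}$$

**Definition 1 (Root Price).** Put
$$G_i(t)=D(t)-D(t+\theta_i)\ge0,\qquad\gamma_i(L)=\int_L^{L+\sigma}G_i(t)\,dt,\qquad\Gamma(L)=\min_i\gamma_i(L).$$

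Thus $G_i(t-\theta_i)$ is the extra cost, at ideal length $t$, of being nonempty on channel $i$.

**Lemma 2.** *For large $L$, $\Gamma(L)\gg L^{n-2-3\kappa}$.*

**Lemma 3.** *Let $n=3$. For large $L$, all $L'\in[L,1.2L]$ and all $i$, we have $\gamma_i(L')\ll\Gamma(L)$.*

So $\Gamma$ is decreasing up to constants and is bounded below by a power of $L$. It can therefore drop sharply only rarely. For $n=3$, set
$$a=\frac1{2\kappa+2},\qquad b=\frac1{5\kappa^2}.$$
Since $\kappa\ge2$, we have $2b<a$, $b\kappa<\beta$ and $b<1/2$.

**Definition 2.** A number $L$ is *regular* if it is large and $\Gamma(L-\sqrt L)\le L^{b/2}\,\Gamma(L)$. Let $\mathcal M$ be the set of integers $m$ for which $\ln m$ is regular.

**Lemma 4.** *Let $n=3$. Then $\sum_{m\le M,\ m\notin\mathcal M}1/m\ll\sqrt{\ln M}$. Also, $\Gamma(\ln m)\gg(\ln m)^{-5}$ for infinitely many $m\in\mathcal M$.*

### B. The Price of Interweaving

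Given a large $L$, put
$$K=\lceil(\ln L)^2\rceil,\qquad J=[L/2,4L].$$
A coordinate of a length tuple is *short* if it is less than $K$. A tuple with no short coordinate is *deep*. Define
$$A_i=\{t\in J:x_i(t)<K\},\qquad E=\bigcup_{i\ne j}(A_i\cap A_j),\qquad\Phi_k(t)=D(t-k\sigma)-D(t).$$
Then $\Phi_K(t)$ is the extra cost of using the best deep tuple in place of $x(t)$. Our code will pay this cost on $E$. The next lemma shows that it is small compared with the root price, however unevenly $\Lambda$ is spaced.

**Lemma 5.** *Let $n=3$, let $L$ be large, and put $R=\lfloor L^b\rfloor$. Every unit interval $I\subseteq[L-R,L+R]$ satisfies*
$$\int_I\Phi_K\ll K\,\Gamma(L-\sqrt L),\qquad\int_{I\cap E}\Phi_K\ll\frac{K^2}{R}\,\Gamma(L-\sqrt L).$$

The remaining tuples must fit in the container. For this we need one of the sets $A_i$ to be small.

**Lemma 6.** *Let $n=3$. For every large $L$ there is a channel $i$ such that $A_i\cap I$ has measure $O(KL^{-a})$ for every unit interval $I\subseteq J$.*

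## IV. Main Result

### A. Codes Built on a Selvage Core

A *cell* is the block of a word with $K$ symbols on every channel. An *$i$-tube* is the block of a word that is empty on channel $i$ and has $K$ symbols on every other channel.

Consider a finite list of length tuples, each with at most one short coordinate. Let $Y$ be its Kraft sum, and let $y_i$ be the contribution of the tuples whose $i$-th coordinate is short.

**Lemma 7.** *Suppose that the list has at most $S$ distinct tuples and that $Y\le1-\rho$, where $\rho=S2^{-K}$.*

*(i) If there are disjoint sets $B_0,\dots,B_{n-1}$, where $B_i$ is a union of $i$-tubes of volume at least $y_i+\rho$, then some prefix code has these length tuples.*

*(ii) If all the tuples are deep, then some tree-decodable code has these length tuples.*

Next we choose the tuples for a random source. Put
$$L=\ln m,\qquad\delta=2^{-K/2},\qquad\langle f\rangle=\int_Je^{-|t-L|}f(t)\,dt.$$
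Note that $m^{-1/4}=o(\delta)$, and that $\delta$ is eventually smaller than any fixed negative power of $L$. The function $\pi$ below is the probability of replacing the best tuple by the best deep tuple.

**Lemma 8.** *Let $m$ be large, and let $\pi:J\to[0,1]$ be measurable with $\pi=1$ on $E$. For a random source with $m$ symbols, with probability $1-O(m^{-1/2})$ there are a number $V$ and tuples $x^{(j)}$, $j\in\mathbb Z_m$, such that:*

*(a) $\ell_{\rm ud}\ge V$ and $\ell_{\rm tree}-V\gg\Gamma(L)$.*

*(b) $\sum_jp_j\,\theta\cdot x^{(j)}-V\ll\langle\pi\Phi_K\rangle+\delta$.*

*(c) Each $x^{(j)}$ has at most one short coordinate and descriptive length at most $5L$. If $\pi\equiv1$, each is deep.*

*(d) $Y\le1-\delta/2$, $\ y_i\ll\langle\mathbf 1_{A_i}\rangle+\delta$, and $\sum_iy_i\le1-\frac12\inf\pi$.*

By (c), we may take $S\ll L^n$ in Lemma 7. Then $\rho=o(\delta)$, so the condition $Y\le1-\rho$ holds. In particular, taking $\pi\equiv1$ and using Lemma 7(ii) gives
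$$\Delta(P)\ll\langle\Phi_K\rangle+\delta\quad\text{with probability }1-O(m^{-1/2}).\tag{4}$$

### B. Typical Sources

**Theorem 1.** *Let $Q=(q_0,q_1,q_2)$ be multiplicatively independent. There are constants $c,C>0$ and a set $\mathcal M$ of positive integers, with*
$$\sum_{m\le M,\ m\notin\mathcal M}\frac1m\ll\sqrt{\ln M},$$
*such that the following holds. For $m\in\mathcal M$, a random source $P$ with $m$ symbols satisfies, with probability $1-O(m^{-1/2})$,*
$$(\ln m)^{-C}\ll\Delta(P)\ll(\ln m)^{-c}\qquad\text{and}\qquad\ell_{\rm pre}-\ell_{\rm ud}\ll(\ln m)^{-c}\,\Delta(P).$$
*For infinitely many $m\in\mathcal M$, the lower bound improves to $\Delta(P)\gg(\ln m)^{-5}$.*

Since $\sum_{m\le M}1/m\sim\ln M$, the exceptional sizes have logarithmic density zero.

The lower bounds persist if we add channels whose sizes are products of nonnegative powers of $q_0,q_1,q_2$, as in $(2,3,4,5,6)$. A node reading an added channel can be replaced by a complete subtree on the original three. Hence $\ell_{\rm tree}$ is unchanged, while $\ell_{\rm pre}$ cannot increase.

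With a nearly optimal exponent in (1), direct counting replaces Lemmas 3–6.

**Theorem 2.** *Let $n\ge3$, let $Q$ be multiplicatively independent, and let $0<\varepsilon\le1/(3n)$. Assume that (1) holds with $\kappa=n-1+\varepsilon$. Then for every large $m$, a random source $P$ with $m$ symbols satisfies, with probability $1-O(m^{-1/2})$,*
$$(\ln m)^{-(2n-1)-3\varepsilon}\ll\Delta(P)\ll(\ln m)^{-(2n-1)+3n\varepsilon}$$
*and $\ell_{\rm pre}-\ell_{\rm ud}=o(\Delta(P))$. In particular, the Lang–Waldschmidt conjecture implies that $\Delta(P)=(\ln m)^{-(2n-1)+o(1)}$ with probability tending to one.*

## V. Concluding Remarks

For three independent alphabet sizes, the separation found in [3] extends from specially designed sources to almost all sources of almost all sizes, in the sense of Theorem 1. The result is asymptotic, and we make no claim about moderate values of $m$.

Two problems remain open. We have not shown unconditionally that only finitely many $m$ are exceptional. For four or more independent sizes, our result depends on the unproved hypothesis of Theorem 2.

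## Appendix A: Proof of Lemma 1

The body $\{y\in\mathbb R^n:y\ge0,\ t\le\theta\cdot y\le t+g\}$ has no interior integer point. Take $r$ from the flatness theorem and divide it by the gcd of its entries. With $e_i$ the unit vectors, the body contains $te_i/\theta_i$ and $(t+g)e_i/\theta_i$. So for all $i,j$,
$$t\,|r_i/\theta_i-r_j/\theta_j|\ll1,\qquad g\,|r_i|\ll1.$$
Some $|r_i|$ is at least 1 and $t$ is large. Hence all $r_i$ have the same sign, which we take to be positive, and all have order $\|r\|$. This proves (i) with $\xi=r_0/\theta_0$.

If $r\cdot u=0$, then $\xi\,\theta\cdot u=O(\|u\|/t)$. Together with (1), this proves (ii).

By Siegel's lemma, some nonzero integer $u$ with $r\cdot u=0$ has $\|u\|\ll\|r\|^{1/(n-1)}$. Then (ii) gives $t\ll\|r\|^{(\kappa+1)/(n-1)-1}=\|r\|^{1/\beta}$, so $g\ll t^{-\beta}$. Finally, $g=\theta\cdot u'$ for a nonzero integer vector with $\|u'\|\ll t$, so $g\gg t^{-\kappa}$. ∎

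## Appendix B: Proof of Lemma 2

Fix $i$ and some $j\ne i$. Set $x_i=0$, and choose the $n-2$ coordinates other than $i,j$ to be arbitrary integers in $[0,L/(2\sigma)]$. Then choose $x_j\in\mathbb N$ so that $\theta\cdot x-\theta_i\in[L,L+\theta_j)$. This gives $\gg L^{n-2}$ tuples.

By Lemma 1(iii), there is $h\asymp L^{-\kappa}$ such that the length of each of these tuples is at distance at least $3h$ from the rest of $\Lambda$.

For such a tuple $x$, suppose that $t+\theta_i\in[\theta\cdot x,\theta\cdot x+h]$. Then $D(t+\theta_i)\le\varphi(-h)\le h^2$. Every tuple with positive $i$-th coordinate differs from $x$, so its length is at distance at least $2h$ from $t+\theta_i$. Hence $D(t)\ge\min\{\varphi(2h),\varphi(-2h)\}\ge\frac32h^2$.

Thus $G_i\ge h^2/2$ on $\gg L^{n-2}$ disjoint subintervals of $[L,L+\sigma]$, each of length $h$. ∎

## Appendix C: Proof of Lemma 3

We first show that $\gamma_i(L')\ll\gamma_i(L)$. For $t\in[L',L'+\sigma]$, let $t^{(j)}=t-k_j\theta_j$ be the reduction of $t$ modulo $\theta_j$ into $[L,L+\theta_j)$.

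The tuple $x=x(t+\theta_i)$ has length at least $t$ by (2). So some $j$ has $\theta_jx_j\ge t/3\ge t-L$, and then $0\le k_j\le x_j$. For this $j$, (3) gives
$$D(t^{(j)}+\theta_i)=D(t+\theta_i),\qquad D(t^{(j)})\ge D(t).$$
Hence $G_i(t)\le\sum_jG_i(t^{(j)})$. Each map $t\mapsto t^{(j)}$ is a translation on each of $O(1)$ pieces, so integration proves the claim.

Next, for all $i,j$ and $t$,
$$\int_t^{t+\theta_j}G_i=\int_t^{t+\theta_i}G_j.$$
Indeed, if $F$ is an antiderivative of $D$, both sides equal $F(t+\theta_i)+F(t+\theta_j)-F(t)-F(t+\theta_i+\theta_j)$.

Cover $[L,L+\sigma]$ by $O(1)$ intervals $[L+k\theta_j,L+(k+1)\theta_j]$ with $k\ge0$. The identity and the first claim give
$$\gamma_i(L)\le\sum_k\gamma_j(L+k\theta_j)\ll\gamma_j(L).$$
This holds for every $j$, so $\gamma_i(L')\ll\Gamma(L)$. ∎

## Appendix D: Proof of Lemma 4

Let $N$ be large, and let $L_1<\dots<L_k$ be irregular points of $[N,1.1N]$ spaced at least $2\sqrt N$ apart. By Lemma 3,
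$$\Gamma(L_{j+1})\le N^{-b/2}\,\Gamma\big(L_{j+1}-\sqrt{L_{j+1}}\big)\ll N^{-b/2}\,\Gamma(L_j).$$
On this interval $N^{-3\kappa}\ll\Gamma\ll1$, so $k=O(1)$. Taking a maximal such family shows that the irregular points of $[N,1.1N]$ lie in $O(1)$ intervals of length $4\sqrt N$.

The integers $m$ whose logarithms lie in these intervals contribute $O(\sqrt N)$ to $\sum1/m$. Summing over a geometric sequence of values of $N$ proves the first assertion.

For the second, $[L-1,L+\theta_0+1]$ contains $O(L^2)$ elements of $\Lambda$. So at least half of $[L,L+\theta_0]$ is at distance $\gg L^{-2}$ from $\Lambda$. Since $D(t)\to0$, telescoping gives
$$\sum_{k\ge0}\gamma_0(L+k\sigma)=\int_L^\infty G_0=\int_L^{L+\theta_0}D\gg L^{-4}.$$
Therefore $\gamma_0(L')\gg(L')^{-5}$ for arbitrarily large $L'$. By the first part, $[L'/1.1,L']$ contains $\ln m$ for some $m\in\mathcal M$. Lemma 3 gives $\Gamma(\ln m)\gg\gamma_0(L')$. ∎

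## Appendix E: Proof of Lemma 5

By telescoping, $\Phi_k(t)$ is a sum of $3k$ terms $G_i(t-\lambda)$ with fixed shifts $0\le\lambda\le k\sigma$. Suppose that $k\le2R$, and that $I'$ is an interval of length at least 1 contained in $[L-O(R),L+O(R)]$. As $R=o(\sqrt L)$, Lemma 3 gives
$$\int_{I'}\Phi_k\ll k\,|I'|\,\Gamma(L-\sqrt L).\tag{5}$$
Since $K\le R$, this proves the first bound.

For the second bound, by symmetry it suffices to treat $E_0=I\cap A_1\cap A_2$. The idea is that a cost incurred on $E_0$ recurs at $R^3$ translates. Let
$$W=\{z\in\mathbb Z^3:-R<z_0\le0,\ \ 0\le z_1,z_2<R\}.$$
Take $t\in E_0$ and $z\in W$, and put $t'=t+\theta\cdot z$. Since $x_0(t)\gg L$, we have $x(t)+z\in\mathbb N^3$, and so $D(t')\le D(t)$. Also,
$$(t-K\sigma)-(t'-2R\sigma)=\sum_i(2R-K-z_i)\theta_i$$
has nonnegative coefficients. By (3), $D(t'-2R\sigma)\ge D(t-K\sigma)$. Hence
$$\Phi_{2R}(t+\theta\cdot z)\ge\Phi_K(t).\tag{6}$$

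Each real number lies in only $O(K^2)$ of the sets $E_0+\theta\cdot z$ with $z\in W$. To see this, note first that $x(t)$ takes $O(K^2)$ values on $E_0$. If $t+\theta\cdot z=\tilde t+\theta\cdot\tilde z$ and $x(t)=x(\tilde t)$, then (2) gives $|\theta\cdot(z-\tilde z)|\ll L^{-\beta}$. But $\|z-\tilde z\|\le L^b$ and $b\kappa<\beta$, so (1) forces $z=\tilde z$.

All these sets lie in an interval $I'$ of length $O(R)$ around $L$. Integrate (6) over $E_0$, sum over $z$, and apply (5):
$$R^3\int_{E_0}\Phi_K\ll K^2\int_{I'}\Phi_{2R}\ll K^2R^2\,\Gamma(L-\sqrt L).$$
Dividing by $R^3$ completes the proof. ∎

## Appendix F: Proof of Lemma 6

Call a hole in $[L/3,5L]$ *wide* if its length is at least $L^{-1-a}$.

For any $i$, there are $O(KL)$ tuples with $x_i<K$ whose length is within 1 of $I$. Apart from finitely many points, $A_i\cap I$ is covered by the holes adjacent to these lengths. The holes that are not wide contribute $O(KL^{-a})$. So we may assume that a wide hole exists.

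Lemma 1 attaches to each wide hole a vector $r=\xi\theta+O(1/L)$ with $\|r\|\ll L^{1+a}$. We claim that all these vectors are equal. Two distinct ones $r,r'$ are not parallel, since both are primitive and positive. Their cross product $u$ is then a nonzero integer vector with $r\cdot u=0$ and
$$\|u\|\ll(\|r\|+\|r'\|)/L\ll L^a.$$
This contradicts Lemma 1(ii), which gives $\|u\|\gg L^{1/(\kappa+1)}=L^{2a}$. So there is a single $r$, and every wide hole has length $O(1/\|r\|)$.

The plane lattice $\{u\in\mathbb Z^3:r\cdot u=0\}$ has determinant of order $\|r\|$, and its nonzero vectors have norm $\gg L^{2a}$. By Minkowski's second theorem, it has two independent vectors of norm $O(d)$, where $d=\|r\|L^{-2a}$. In particular $d\gg1$, and every point of the plane is within $O(d)$ of the lattice.

The ratios $\theta_j/r_j$ are distinct by independence. Relabel the channels so that
$$\theta_0/r_0<\theta_1/r_1<\theta_2/r_2.$$
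We show that $i=1$ works.

All $r_j$ have the same order. So for a large constant $C'$, the plane contains a point of norm $O(d)$ whose last two coordinates equal $C'd$. A nearby lattice vector $u$ has $u_1,u_2>0$ and $\|u\|\ll d$. Then
$$\theta\cdot u=\sum_{j=1,2}\Big(\frac{\theta_j}{r_j}-\frac{\theta_0}{r_0}\Big)r_ju_j>0.$$
In the same way, there is a lattice vector $u'$ with $u'_0,u'_1>0$, $\|u'\|\ll d$ and $\theta\cdot u'<0$. By Lemma 1(ii), both $\theta\cdot u$ and $\theta\cdot u'$ are $O(L^{-1-2a})$.

If a tuple $x$ has $x_0\ge\|u\|$ and $x_2\ge\|u'\|$, then $x+u$ and $x+u'$ lie in $\mathbb N^3$. So neither hole adjacent to $\theta\cdot x$ is wide. Among the tuples with $x_1<K$ and length within 1 of $I$, only $O(Kd)$ fail these two conditions. The wide holes therefore contribute $O(Kd/\|r\|)=O(KL^{-2a})$. ∎

## Appendix G: Proof of Lemma 7

Every tube and every cell has volume at most $2^{-K}$.

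If $i$ is the only short coordinate of $x$, then any $i$-tube is tiled by blocks with length tuple $x$. Give $x$ just enough tubes of $B_i$ to hold all its occurrences, using different tubes for different tuples. This wastes less than one tube per distinct tuple, so $B_i$ is large enough.

The complement of the allocated tubes is a union of cells, and any deep tuple tiles a cell. Allocate cells to the deep tuples in the same way. The total volume required, including the tubes, is at most $Y+\rho\le1$. This proves (i).

In case (ii), only cells are allocated. A decoder reads $K$ symbols from each channel, which identifies the cell and hence the length tuple. It then reads the remaining symbols. This is a decoding tree. ∎

## Appendix H: Proof of Lemma 8

Let $X_j$, $j\in\mathbb Z_m$, be independent exponential variables of mean 1, with average $\bar X$. Then $p_j=X_j/(m\bar X)$ is a random source.

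For a parameter $s\in[-1,1]$, put $T_j=L+s-\ln X_j$. A union bound shows that all $T_j$ lie in $J$ with probability $1-O(m^{-2})$. For bounded $f$ vanishing outside $J$, a change of variables gives
$$\mathbb E[X_jf(T_j)]=\int_Jw(t-L-s)f(t)\,dt,\qquad w(\tau)=\exp(-2\tau-e^{-\tau}).\tag{7}$$
Here $w$ is a positive continuous probability density with $w(\tau)\ll e^{-|\tau|}$.

*Choice of tuples.* When $T_j\in J$, toss an independent coin. With probability $\pi(T_j)$, let $x^{(j)}=x(T_j-K\sigma)+(K,\dots,K)$. Otherwise let $x^{(j)}=x(T_j)$. Put $\ell_j=\theta\cdot x^{(j)}$. By (2), $\ell_j-T_j=o(1)$ uniformly, and (c) follows. Moreover,
$$e^{-\ell_j}=\frac{e^{-s}}m\,X_j\,e^{T_j-\ell_j}.\tag{8}$$
By (7) and (8), the expected Kraft sum over the indices with $T_j\in J$ is continuous in $s$ and equals $e^{-s}(1+o(1))$, uniformly in $s$. Fix $s$ so that it equals $1-\delta$. Then $s=o(1)$.

*Concentration.* We will use $O(1)$ averages of the form $\frac1m\sum_jX_jf_j$, where $f_j$ is a uniformly bounded function of $T_j$ and the $j$-th coin. Apart from $\bar X$, these functions are set to zero when $T_j\notin J$. Each average has variance $O(1/m)$. By Chebyshev's inequality, all are within $m^{-1/4}$ of their means with probability $1-O(m^{-1/2})$. Assume that this happens and that all $T_j$ lie in $J$.

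Then $Y=1-\delta+O(m^{-1/4})$, and (7) and (8) give $y_i\ll\langle\mathbf 1_{A_i}\rangle+\delta$. The deep tuples contribute at least $\frac12\inf\pi-O(m^{-1/4})$ to $Y$. This proves (d).

*Comparison of codes.* Define
$$V=\frac1{\bar X}\Big(\frac1m\sum_jX_j\big(T_j+1+D(T_j)\big)-e^s\Big).$$
Since $X_je^{T_j}=me^s$, any real numbers $\ell'_j$ satisfy
$$\bar X\Big(\sum_jp_j\ell'_j-V\Big)=\frac1m\sum_jX_j\big[\varphi(\ell'_j-T_j)-D(T_j)\big]+e^s\Big(1-\sum_je^{-\ell'_j}\Big).\tag{9}$$

For the lengths of a uniquely decodable code, every term on the right is nonnegative. Hence $\ell_{\rm ud}\ge V$.

For any tree whose root reads channel $i$, the $j$-th bracket is at least $G_i(T_j-\theta_i)$. The resulting lower bound on the average depends on the tree only through $i$. By (7), its mean is at least
$$\int_{L+\theta_i}^{L+\theta_i+\sigma}w(t-L-s)\,G_i(t-\theta_i)\,dt\gg\Gamma(L).$$
By Lemma 2, $m^{-1/4}=o(\Gamma(L))$. As $\bar X=1+o(1)$, this proves (a).

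For $\ell'_j=\ell_j$, the bracket equals $\Phi_K(T_j)$ if the coin selects the deep tuple, and is zero otherwise. So the average is $O(\langle\pi\Phi_K\rangle+m^{-1/4})$. The last term of (9) is $O(\delta)$. This proves (b). ∎

## Appendix I: Proof of Theorem 1

Take $\mathcal M$ from Definition 2. Lemma 4 bounds its complement. Let $m\in\mathcal M$ and $L=\ln m$, and label the channels so that Lemma 6 holds with $i=1$.

Put $\eta=L^{-b}$. Apply Lemma 8 with $\pi=1$ on $E$ and $\pi=2\eta$ elsewhere. By part (d), Lemma 6 and $2b<a$,
$$y_0+y_2\le1-\eta,\qquad y_1\ll KL^{-a}=o(\eta^2).$$

We now move the cuts of the selvage core to fit these volumes. Put $\alpha=1-\eta/2$ and $\alpha'=(y_0+\eta/4)/\alpha\in(0,1)$, and let
$$
\begin{aligned}
B_0&=[0,1)\times[0,\alpha')\times[0,\alpha),\\
B_1&=[\alpha,1)\times[0,1)\times[\alpha,1),\\
B_2&=[0,\alpha)\times[\alpha',1)\times[0,1).
\end{aligned}
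$$
These boxes are disjoint, and their volumes are
$$y_0+\eta/4,\qquad\eta^2/4,\qquad1-3\eta/4-y_0\ge y_2+\eta/4.$$
Round the cut in each coordinate $i$ down to a multiple of $q_i^{-K}$. The boxes stay disjoint, each $B_i$ becomes a union of $i$-tubes, and each volume changes by at most $2^{1-K}$. Since $\rho$ and $2^{-K}$ are $o(\eta^2)$, Lemma 7(i) gives a prefix code with the tuples $x^{(j)}$.

To bound its cost, apply Lemma 5 on $[L-R,L+R]$ and use $\Phi_K\ll1$ on the rest of $J$. By Lemma 8(b),
$$\ell_{\rm pre}-V\ll\Big(\eta K+\frac{K^2}R\Big)\Gamma(L-\sqrt L)+e^{-R}+\delta\ll L^{-b/3}\,\Gamma(L).$$
The last step uses the regularity of $L$ and Lemma 2.

Lemma 8(a) now gives
$$\Delta(P)\gg\Gamma(L),\qquad\ell_{\rm pre}-\ell_{\rm ud}\le\ell_{\rm pre}-V\ll L^{-b/3}\Delta(P).$$
Lemma 2 gives the lower bound with $C=3\kappa-1$, and Lemma 4 gives its improvement for infinitely many $m$. Finally, (2) and (4) give $\Delta(P)\ll L^{-2\beta}$. Take $c=\min(b/3,2\beta)$. ∎

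## Appendix J: Proof of Theorem 2

Here $\beta=(n-1)/(1+\varepsilon)$. Thus $\kappa-\beta<n\varepsilon\le1/3$, and in particular $\beta>n-2$.

Let $I\subseteq J$ be a unit interval and let $k\in\{1,2\}$. There are $O(K^kL^{n-1-k})$ tuples with at least $k$ short coordinates and length within 1 of $I$. By (2), each equals $x(t)$ on a set of measure $O(L^{-\beta})$. Also $\Phi_K\ll L^{-2\beta}$ on $J$, and $\Phi_K(t)=0$ when $x(t)$ is deep. Hence
$$
\begin{aligned}
\langle\mathbf 1_{A_i}\rangle&\ll KL^{n-2-\beta}=o(1),\\
\langle\Phi_K\rangle&\ll KL^{n-2-3\beta},\\
\langle\mathbf 1_E\Phi_K\rangle&\ll K^2L^{n-3-3\beta}=o(L^{n-2-3\kappa}).
\end{aligned}
$$

Apply Lemma 8 with $\pi=\mathbf 1_E$. Every $y_i$ is $o(1)$. The $i$-th block of the selvage core is a union of $i$-tubes and has fixed positive volume, so Lemma 7(i) applies with these blocks. By Lemma 2, we obtain $\ell_{\rm pre}-V=o(\Gamma(L))$. Therefore
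$$\Delta(P)\gg\Gamma(L)\gg L^{-(2n-1)-3\varepsilon},\qquad\ell_{\rm pre}-\ell_{\rm ud}=o(\Delta(P)).$$
The upper bound follows from (4), since $n-2-3\beta<-(2n-1)+3(n-1)\varepsilon$ and $K\ll L^{3\varepsilon}$. ∎
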